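# SimSieve: Sublinear-Time Top-k and Thresholding SimRank Queries and Their Sharp Accuracy Limit

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Top-k and thresholding SimRank queries ask for the few nodes most similar to a query node. Yet the existing SimRank algorithms with an accuracy guarantee take $\Omega(n)$ query time on some $n$-node graphs, even for $k=1$ and a constant error tolerance $\varepsilon$. In this paper, we determine when this cost can be avoided.

First, we propose *SimSieve*, an index that answers top-k queries on every directed graph in $\tilde O(2^{O(1/\varepsilon)}+k\cdot\mathrm{poly}(1/\varepsilon))$ time. For $\varepsilon=\omega(1/\log n)$, it is built in almost linear time and spends $n^{o(1)}$ time per returned node. A second parameter setting keeps the query time at $n^{1-\Omega(1)}$ for all $\varepsilon=\Omega(1/\log n)$. The index also answers thresholding queries, and it supports edge insertions and deletions in undirected graphs.

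Second, we prove that $1/\log n$ is the limit. Under the Orthogonal Vectors Hypothesis, no index built in truly subquadratic time has truly sublinear query time when $\varepsilon=o(1/\log n)$. This is one case of a dichotomy that covers both additive and multiplicative accuracy. Under the same hypothesis, fully dynamic directed graphs require $n^{1-o(1)}$ time per operation already at constant tolerance, so index-free algorithms are essentially optimal there.

## 1. INTRODUCTION

SimRank [14] scores a pair of nodes by how similar their in-neighbors are. Let $G=(V,E)$ have $n$ nodes and $m$ edges, let $I(v)$ be the set of in-neighbors of $v$, and fix a constant $c\in(0,1)$. Then $s(u,u)=1$, and for $u\ne v$,

$$s(u,v)=\frac{c}{|I(u)||I(v)|}\sum_{u'\in I(u)}\sum_{v'\in I(v)}s(u',v'), \tag{1}$$

where the value is $0$ if either set is empty.

We study the two queries considered by Liu, Zou, Ge and Wei in *SimTab* [18]. Answers never contain the query node $u$, and $s_k$ denotes the $k$-th largest value of $s(u,v)$ over $v\neq u$.

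**Definition 1 (Top-k Query).** *Given $u$, $k<n$ and a tolerance $\varepsilon$, return $k$ nodes $v$ with $s(u,v)\ge s_k-\varepsilon$.*

**Definition 2 (Thresholding Query).** *Given $u$, $\tau$ and a tolerance $\varepsilon$, return a set that contains every $v$ with $s(u,v)\ge\tau+\varepsilon$ and no $v$ with $s(u,v)\le\tau-\varepsilon$.*

*SimTab* first discards most nodes in a prefiltering phase, and then runs a multi-armed bandit algorithm on the survivors. We treat the first phase as a problem in its own right.

**Definition 3 ($(\tau,\sigma)$-Prefiltering).** *Given $u$ and $\sigma<\tau$, report, one at a time, every $v$ with $s(u,v)\ge\tau$ and only nodes with $s(u,v)>\sigma$.*

**Motivations.** Dedicated top-k algorithms are meant to avoid estimating all $n$ similarities. In the worst case, existing methods do not. Suppose that $u$ and $v^*$ have the single in-neighbor $w$, and that $\Theta(n)$ other nodes have $w$ and one private node as in-neighbors. Then $s(u,v^*)=c$, and the other nodes have similarity $c/2$. The gap is large, but a backward search from $w$ visits them all. Bandit algorithms do not help, since they sample every arm.

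This raises two questions. At what accuracy can an index remove the linear cost on every graph? And when the graph changes, is it necessary to go without an index, as *SimTab* does?

**Contributions.** We answer both questions. Table 1 compares our bounds with earlier ones. The lower bounds assume the Orthogonal Vectors Hypothesis (OVH).

1. *Sublinear queries on all graphs* (Theorems 1–3). For fixed $\varepsilon$, *SimSieve* is built in $\tilde O(m+n)$ time and answers top-k queries in $\tilde O(k)$ time. As a prefilter for a much smaller tolerance, it restricts the bandit cost to the nodes near or above the boundary of the answer.

2. *A dichotomy* (Theorems 1 and 5). Let $0<\sigma<\tau\le c^2/18$ and $\tau-\sigma\ge n^{-o(1)}$. On sparse graphs, prefiltering admits $n^{2-\Omega(1)}$ preprocessing time and $n^{1-\Omega(1)}$ query time, apart from the cost of the output, if and only if
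$$(\tau-\sigma)\ln n\ \ge\ \Big(\frac{\sigma}{2\tau}\Big)^{b} \tag{2}$$
for some constant $b$. For additive tolerance, the boundary is $\varepsilon=\Theta(1/\log n)$. The additive lower bound is in fact equivalent to OVH (Theorem 7).

3. *Dynamic graphs* (Theorems 4 and 6). The boundary stays at $1/\log n$ for fully dynamic undirected graphs, and for directed graphs with only insertions or only deletions. Fully dynamic directed graphs are hard at constant tolerance.

**Table 1: Worst-case cost of a top-1 query.** For *SimTab*, $H\ge n-1$ is the bandit hardness, and the cost $\theta$ of sampling all arms can be $\Theta(n)$. The constant $\gamma>0$ is arbitrary.

| Method | Preprocessing | Query |
|---|---|---|
| *SLING* [21] | $\tilde O(m/\varepsilon+n/\varepsilon^2)$ | $O(n/\varepsilon)$ |
| *ProbeSim* [17] | none | $\tilde O(n/\varepsilon^2)$ |
| *PRSim* [24] | $O(m/\varepsilon)$ | $\tilde O(n/\varepsilon^2)$ |
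| *ExactSim* [23] | none | $\tilde O(m+1/\varepsilon^2)$ |
| *SimTab* [18] | none | $\tilde O(\min\{\theta/\varepsilon^2,H\})$ |
| Fingerprints [10] with hashing [12] | $\tilde O(m+n^{2-\Theta(\varepsilon)})$ | $\tilde O(n^{1-\Theta(\varepsilon)})$ |
| *SimSieve*, any $\varepsilon$ | $\tilde O(\mathrm{poly}(1/\varepsilon)m+2^{O(1/\varepsilon)}n)$ | $\tilde O(2^{O(1/\varepsilon)})$ |
| *SimSieve*, $\varepsilon=\Omega(1/\log n)$ | $\tilde O(m+n^{1+\gamma})$ | $n^{1-\Omega(1)}$ |
| Lower bound, $\varepsilon=o(1/\log n)$ | if $n^{2-\Omega(1)}$ | then $n^{1-o(1)}$ |

## 2. PRELIMINARIES

We use a RAM with unit-cost real arithmetic. The notation $\tilde O$ hides factors polylogarithmic in $n$ and in the inverse tolerances, and $[L]=\{1,\dots,L\}$. An undirected edge is a pair of opposite directed edges.

Each answer is correct with high probability (w.h.p.), meaning $1-n^{-C}$ for any constant $C$ chosen in advance. Running times are expected, conditioned on the high-probability event of Lemma 3. Updates and queries are chosen independently of our random bits. All proofs appear in the Appendix.

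### 2.1 SimRank with Random Walks

Let $p_v^0$ be the indicator vector of $v$. Let $p_v^\ell$ be the average of $p_w^{\ell-1}$ over $w\in I(v)$, where an empty average is zero. A $\sqrt c$-walk moves to a random in-neighbor with probability $\sqrt c$, if one exists, and otherwise stops.

The value $s(u,v)$ is the probability that independent $\sqrt c$-walks from $u$ and $v$ occupy the same node at the same step [21]. Decomposing by the last meeting gives [16, 21]

$$s(u,v)=\sum_{\ell\ge0}\sum_{w\in V}c^\ell\,p_u^\ell(w)\,p_v^\ell(w)\,d(w), \tag{3}$$

where $d(w)$ is the probability that two $\sqrt c$-walks from $w$ do not meet after step $0$.

### 2.2 The Bandit Hardness

One pair of walks gives a Bernoulli sample of $s(u,v)$ in constant expected time. For a thresholding query, let $\Delta_v=|s(u,v)-\tau|$. For a top-k query, let $\Delta_v=s(u,v)-s_{k+1}$ for the best $k$ nodes, and $\Delta_v=s_k-s(u,v)$ for the others. Given a tolerance $\varepsilon_{min}\in(0,1)$, define

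$$H(C)=\sum_{v\in C}\max\{\Delta_v,\varepsilon_{min}\}^{-2}.$$

Up to a constant factor, the hardness used in [18] is $H=H(V\setminus\{u\})$.

### 2.3 The Orthogonal Vectors Hypothesis

The OV problem asks whether two lists of $N$ Boolean vectors contain an orthogonal pair, one vector from each list. OVH states that for every $\delta>0$ there is a $C$ such that no randomized algorithm solves OV in dimension $C\log N$ in $O(N^{2-\delta})$ time. It follows from the randomized Strong Exponential Time Hypothesis [25].

## 3. TOP-K QUERIES

### 3.1 Signatures

Fix an integer $K\ge10$, and put $\kappa=(1-\sqrt c)^2$ and $M=\kappa K^2$. Let $L=O(\log K)$ be the least positive integer with $c^{L+1}/(1-c)\le1/(\kappa K)$. On the coordinate set $\mathcal U=[L]\times V$, define

$$\pi_v(\ell,w)=(1-\sqrt c)\,c^{\ell/2}p_v^\ell(w),\qquad \pi'_u(\ell,w)=\pi_u(\ell,w)\,d(w).$$

Both vectors have $\ell_1$-norm at most $1$.

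A *$K$-vector* is a nonnegative integer vector on $\mathcal U$ with sum at most $K$. A *signature* of a vector $f$ is a $K$-vector $x$ with $Kf-2\le x\le Kf$ in every coordinate. The index stores a signature $x_v$ of each $\pi_v$, and a query computes a signature $y_u$ of $\pi'_u$.

**LEMMA 1.** *For $u\ne v$, we have $M s(u,v)-5K\le\langle x_v,y_u\rangle\le M s(u,v)$.*

To obtain signatures, each node *publishes* sparse approximations $\tilde p_v^\ell$ of $p_v^\ell$, starting from $\tilde p_v^0=p_v^0$. Let $\bar p_v^\ell$ be the average of $\tilde p_w^{\ell-1}$ over $w\in I(v)$, and let $\zeta=1/(8KL)$. Publishing sets $\tilde p_v^\ell$ to $\bar p_v^\ell$ rounded down to multiples of $\zeta/L$. We rely only on the invariant

$$\|\tilde p_v^\ell-\bar p_v^\ell\|_\infty\le2\zeta\qquad(v\in V,\ \ell\in[L]). \tag{4}$$

**LEMMA 2.** *Invariant (4) can be established in $\tilde O(\mathrm{poly}(K)(m+n))$ time. Whenever it holds, $x_v$ can be computed deterministically from the vectors published by $v$, and $y_u$ can be computed w.h.p., each in $\tilde O(\mathrm{poly}(K))$ time.*

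### 3.2 Algorithm Overview

With $K=\Theta(1/\varepsilon)$, it remains to search among $K$-vectors for large inner products, with additive error $O(K)$. The critical case is $K=C\log n$ for a large constant $C$, where both natural approaches fail. Enumerating all possible overlaps with the query costs $2^{\Theta(K)}$, which exceeds $n$. Locality-sensitive hashing faces inner products as large as $K^2$, hence a relative gap of $1/K$, and saves only a factor $n^{O(1/K)}=O(1)$.

We therefore split each inner product. Fix an integer $A\ge0$. A coordinate is *heavy* in $x$ if $x_i>A$, and *light* if $1\le x_i\le A$. Let $S(x,y)$ be the set of coordinates that are nonzero in both vectors and heavy in at least one. Then

$$\langle x,y\rangle=\langle x|_{S(x,y)},\,y\rangle+\lambda(x,y),\qquad \lambda(x,y)=\sum_{i\text{ light in both}}x_iy_i. \tag{5}$$

The set $S(x,y)$ has at most $h=\lfloor2K/(A+1)\rfloor$ elements, so the first term has few possible forms and can be enumerated. The second term is at most $AK$, so hashing faces a relative gap of $1/A$.

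To combine the two, we must make sure that a node is examined only under the correct guess of $S(x,y)$. Otherwise the repeated visits would outweigh the savings from hashing. Random separators enforce this.

### 3.3 The Prefiltering Phase

Put

$$q=\frac1{A+2},\qquad W=\frac{K\ln(A+2)}{A+1},\qquad B=\lceil2K\ln(nL+1)+C_0\ln n\rceil,$$

where $C_0$ is a large constant. We write $Q$ for any factor polynomial in $K$, $A$, $\log n$ and the parameter $r$ introduced below.

**Separators.** A *separator* $F=(F_1,F_2)$ consists of two independent random subsets of $\mathcal U$, each containing every coordinate independently with probability $q$.

- It *accepts $x$ as data* if all heavy coordinates of $x$ lie in $F_1$ and $\mathrm{supp}(x)\cap F_2=\emptyset$.
- It *accepts $y$ as a query* if all heavy coordinates of $y$ lie in $F_2$ and $\mathrm{supp}(y)\cap F_1=\emptyset$.

In either role, a vector $x$ is accepted with probability $\alpha(x)=q^{|\mathrm{heavy}(x)|}(1-q)^{|\mathrm{supp}(x)|}$. This quantity has at most $(K+1)^2$ possible values.

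The index draws a list of $J=\lceil8Be^{6W}\rceil$ separators and stores nodes in buckets by Algorithm 1. Deletion reverses the same steps. Algorithm 2 finds the buckets relevant to a query.

```
Algorithm 1: Insert(v, x)
1 for each S ⊆ supp(x) with |S| ≤ h do
2     x' = x with the coordinates in S set to 0;
3     for each separator F that accepts x' as data do
4         add v to bucket (F, x|S, α(x'));
```

```
Algorithm 2: ListBuckets(y)
1 for each K-vector z with supp(z) ⊆ supp(y), |supp(z)| ≤ h,
  and max(z_i, y_i) > A for all i in supp(z) do
2     y' = y with the coordinates in supp(z) set to 0;
3     for each possible value α do
4         for the first ⌈B/α⌉ separators F accepting y' as a query
          (all of them, if there are fewer) do
5             list bucket (F, z, α);
```

**LEMMA 3.** *Both algorithms take $e^{14W}Q$ time. W.h.p., the following holds for all $K$-vectors $x,y$ simultaneously. A node stored with $x$ lies in at least one and at most $12B$ of the buckets listed for $y$, and each of these buckets has $z=x|_{S(x,y)}$.*

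**Running example for Algorithm 2.** Let $K=10$, $A=2$, $x=(5,1,2,2,0)$ and $y=(1,4,2,0,3)$. Then $S(x,y)=\{1,2\}$, and (5) reads $13=9+4$. The guess $z=(5,1,0,0,0)$ finds the node. Under the incomplete guess $z=(5,0,0,0,0)$, the remainders still share coordinate 2, which is heavy in $y$. No separator accepts both remainders, so the node is not visited.

**Hashing the light part.** If $A=0$, there are no light coordinates, and we set $r=0$ and skip this step. Otherwise, represent a stored vector $x$ and a query $y$ by the sets

$$\bigcup_{i\text{ light in }x}\{i\}\times[x_i]\times[A]\qquad\text{and}\qquad\bigcup_{i\text{ light in }y}\{i\}\times[A]\times[y_i].$$

Pad each set to size $AK$, using disjoint pools of dummy elements for data and queries. The two sets share exactly $\lambda=\lambda(x,y)$ elements. Under a random ordering of all elements, their minima (*min-hashes*) therefore agree with probability

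$$\varphi(\lambda)=\frac{\lambda}{2AK-\lambda}.$$

Fix $r\ge1$ and draw $R=B(2A)^r$ functions $\chi_1,\dots,\chi_R$, each consisting of $r$ independent min-hashes. For every $i$, each bucket keeps its nodes grouped by $\chi_i(x_v)$.

Algorithm 3 answers prefiltering queries with $\tau-\sigma\ge10/(\kappa K)$. To *scan* a node $v$ means to report it if $v\ne u$, it has not yet been reported, and $\langle x_v,y\rangle>t_2$.

```
Algorithm 3: Prefilter(u, τ, σ)
1 y = y_u;  t1 = Mτ − 5K;  t2 = Mσ;
2 for each bucket (F, z, α) in ListBuckets(y) do
3     λ* = t1 − <z, y>;
4     if <z, y> > t2 then
5         scan every node of the bucket;
6     else if λ* ≤ AK then
7         for i = 1 to ⌈B / φ(λ*)^r⌉ do
8             scan the nodes v of the bucket with χ_i(x_v) = χ_i(y);
```

From now on, $j$ denotes the number of reported nodes. All bounds also apply when a query is interrupted after its $j$-th report.

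**LEMMA 4.** *Let $P=e^{14W}(2A+1)^rQ$. Given the signatures, the index is built in $nP$ time, and one signature can be replaced in $P$ time. Algorithm 3 is correct w.h.p. and takes time*
$$P+j(2A+1)^rQ+n\rho^rQ,\qquad\rho=\min\{2\sigma/\tau,\ 1-1/A\}.$$
*The last term is absent if $A=0$ or $\sigma<0$.*

Suitable choices of $A$ and $r$ give our main upper bound.

**THEOREM 1.** *The following indices exist for every directed graph.*

*(a) For any $\varepsilon\in(0,1)$, an index built in $\tilde O(\mathrm{poly}(1/\varepsilon)m+2^{O(1/\varepsilon)}n)$ time answers every prefiltering query with $\tau-\sigma\ge\varepsilon$ in $\tilde O(2^{O(1/\varepsilon)}+j\cdot\mathrm{poly}(1/\varepsilon))$ time.*

*(b) For all constants $a>0$ and $\gamma\in(0,1/2)$, there is a $\delta>0$ such that an index built in $\tilde O(m+n^{1+\gamma})$ time answers every prefiltering query with $\tau-\sigma\ge a/\ln n$ in $O(n^{1-\delta}+jn^\gamma)$ time.*

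*(c) For all constants $b>0$ and $\gamma\in(0,1/2)$, there is a $\delta>0$ with the following property. If $0<\sigma<\tau\le1$ satisfy (2) and $\tau-\sigma\ge n^{-o(1)}$, then an index built in $O(mn^{o(1)}+n^{1+\gamma})$ time answers $(\tau,\sigma)$-prefiltering in $O(n^{1-\delta}+jn^\gamma)$ time.*

### 3.4 The Top-k Identification Phase

Build the index for the gap $\varepsilon/2$. For $i=\lceil2/\varepsilon\rceil,\dots,1,0$, run $(i\varepsilon/2,(i-1)\varepsilon/2)$-prefiltering, and stop as soon as one run has reported $k$ nodes. These nodes answer the query with tolerance $\varepsilon$. If a smaller tolerance is requested, one more prefiltering call produces candidates, which are then compared by sampling.

**THEOREM 2.** *Top-k queries with tolerance $\varepsilon$ (resp. $a/\ln n$) can be answered within the bounds of Theorem 1(a) (resp. 1(b)), with $j=k$. The first index also supports any tolerance $\varepsilon_{min}$ given at query time, in time*
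$$\tilde O\big(2^{O(1/\varepsilon)}+\mathrm{poly}(1/\varepsilon)|C|+H(C)\big), \tag{6}$$
*where $C=\{v\neq u: s(u,v)>s_k-2\varepsilon\}$.*

## 4. THRESHOLDING QUERIES

Here the boundary is given, so a single call to $(\tau,\tau-\varepsilon)$-prefiltering suffices. For a smaller tolerance, a refinement phase samples each reported node until it can be placed above or below $\tau$.

**THEOREM 3.** *Thresholding queries with tolerance $\varepsilon$ (resp. $a/\ln n$) can be answered within the bounds of Theorem 1(a) (resp. 1(b)). The first index also supports any tolerance $\varepsilon_{min}$ in time (6), with $C=\{v\neq u:s(u,v)>\tau-\varepsilon\}$.*

**Remarks.** Querying every node computes the SimRank similarity join or the $k$-nearest-neighbor graph. For $\varepsilon=\omega(1/\log n)$, either takes time almost linear in the size of the input and the output.

## 5. DYNAMIC GRAPHS

The stored signatures do not involve $d(w)$, so it is enough to maintain (4). Each pair $(v,\ell)$ has a counter $\psi_v^\ell$, initially zero, that bounds how far $\bar p_v^\ell$ has moved since it was last published. A node publishes again only when this counter reaches $\zeta$.

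```
Algorithm 4: Update(edge)
1 apply the insertion or deletion;
2 for each v whose set I(v) changed do
3     D = the larger of the old and new values of |I(v)|;
4     add 1/D to ψ[v,ℓ] for every ℓ in [L];
5 for ℓ = 1 to L do
6     for each v with ψ[v,ℓ] ≥ ζ do
7         publish level ℓ of v, and replace x_v in the index;
8         if ℓ < L then for each out-neighbor w of v do
9             add (1 + 1/L)·ψ[v,ℓ] / |I(w)| to ψ[w,ℓ+1];
10        ψ[v,ℓ] = 0;
```

**THEOREM 4.** *Algorithm 4 preserves the query bounds of Theorems 1–3.*

*(a) On undirected graphs with insertions and deletions, the amortized update time is $\tilde O(2^{O(1/\varepsilon)})$ for the index of Theorem 1(a), and $O(n^\gamma)$ for the other two.*

*(b) On directed graphs with only insertions or only deletions, the total update time is $(\log n)^{O(\log K)}$ times the construction bound, where $m$ is the largest number of edges. This factor is $n^{o(1)}$ for every gap that is at least $1/\mathrm{polylog}\,n$.*

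## 6. LOWER BOUNDS

Our reductions start from the following form of the gap instances of [1, 6, 19].

**LEMMA 5.** *Fix $C\ge1$ and $\mu\in(0,1)$. There is a constant $C_1$ such that, for any $g\ge2$, an OV instance of size $N$ and dimension $C\log N$ can be converted in $N^{1+\mu}\mathrm{poly}(g\log N)$ time into families $\mathcal X,\mathcal Y$ of subsets of $[Z]$ with these properties:*

- *$|\mathcal X|\le N$, $|\mathcal Y|\le N^{1+\mu}$ and $Z\le g^{C_1}\ln N$. All sets in $\mathcal X$ have the same size $T\ge4$.*
- *If there is an orthogonal pair, then $X\subseteq Y$ for some $X\in\mathcal X$ and $Y\in\mathcal Y$.*
- *Otherwise, with probability at least $1-1/N$, all pairs satisfy $|X\cap Y|\le T/g$.*

### 6.1 Static Graphs

We create a data node for each $X$ and a query node for each $Y$. Two further issues arise for SimRank. The similarities must land on prescribed thresholds, which we arrange with a tunable offset. Also, every auxiliary node and every other query node competes for the answer, so all of them must have similarity at most $\sigma$.

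Below, $\tau$ and $\sigma$ are efficiently computable functions of $n$.

**THEOREM 5.** *Assume OVH. For every $\delta\in(0,1)$ there is a $b$ with the following property. Let $0<\sigma<\tau\le c^2/18$ and $\tau-\sigma\ge n^{-o(1)}$, and suppose that (2) fails for all large $n$. Then no index built in $O(n^{2-\delta})$ time decides in $O(n^{1-\delta})$ time whether $s_1\ge\tau$ or $s_1\le\sigma$, even when $m=O(n)$. If $\tau\ge2\sigma$, this holds for undirected bipartite graphs as well.*

**COROLLARY 1.** *Assume OVH. For every $\delta\in(0,1)$ there is an $a>0$ such that tolerance $a/\ln n$ is unattainable with $O(n^{2-\delta})$ preprocessing time and $O(n^{1-\delta})$ query time, even on sparse undirected graphs. This applies to top-1 queries and to thresholding queries with an empty answer. In particular, the factors $2^{O(1/\varepsilon)}$ in Theorem 1(a) cannot be replaced by $2^{o(1/\varepsilon)}$.*

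### 6.2 Fully Dynamic Directed Graphs

In a directed graph, a node with one in-neighbor can have many out-neighbors. One update can then change a large fraction of all signatures, which leads to hardness at constant accuracy.

**THEOREM 6.** *Assume OVH, and fix constants $\sigma\in(0,c^2)$, $\delta\in(0,1)$ and $C_2\ge1$. No data structure for directed graphs handles preprocessing and any $t$ insertions, deletions and queries in total time $O(n^{C_2}+tn^{1-\delta})$, where a query decides whether $s_1\ge c^2$ or $s_1\le\sigma$. This holds even for one fixed query node. It also holds for top-1 queries with any constant tolerance below $c^2$.*

Thus, at such tolerances, the $\tilde O(n)$ query time of the index-free methods [17, 18] is optimal up to a factor $n^{o(1)}$.

### 6.3 The Hypothesis Is Necessary

**THEOREM 7.** *If OVH is false, there is a $\delta>0$ such that, for every $a>0$, the top-1 queries of all nodes can be answered with tolerance $a/\ln n$ in total time $\tilde O(m)+O(n^{2-\delta})$.*

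An index can store these $n$ answers. Hence the conclusion of Corollary 1 for top-1 queries is equivalent to OVH.

## 7. RELATED WORK

### 7.1 Algorithms for Top-k and Single-Source Queries

*SimTab* [18] supplies the query definitions, the bandit hardness and the two-phase design that we follow. Equation (3) and the use of truncated walk distributions come from [16, 21], and Lemma 1 is an integer version of the truncation in *SLING*. *PRSim* [24] is sublinear on average over query nodes when PageRank is sufficiently spread out, but is linear in the worst case.

The strongest worst-case baseline we know of comes from combining two earlier results. The coalescing walks of Fogaras and Rácz [10] give a hash function with collision probability $s(u,v)$. The scheme of Indyk and Motwani [12] then has query exponent $\ln(1/\tau)/\ln(1/\sigma)$. For $\tau\le c$, this exponent is bounded away from $1$ exactly when a condition of the form (2) holds without the factor $\ln n$. For additive tolerance, it therefore needs $\varepsilon=\Omega(1)$, and even then its query time is polynomial in $n$.

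### 7.2 Inner Product Search

Our lower bounds rest on the distributed PCP framework of Abboud, Rubinstein and Williams [1] and on Rubinstein's protocol [19]. The closest precedent for (2) is Chen's characterization of approximate Boolean maximum inner product in terms of the dimension [6]. Sublinear online search in dimension $O(\log n)$ is known for range and orthogonality queries [5, 11]. Our vectors differ in having more than $n$ coordinates and weights of many magnitudes.

The index combines subset enumeration [8], random separation [4], min-hashing [3] and asymmetric padding [20]. To our knowledge, their combination through Lemma 3 is new, as are the resulting bounds for SimRank.

### 7.3 Other Related Work

*READS* [15] maintains a sampled SimRank index under updates, without a sublinear worst-case query bound. For dynamic PageRank, the advantage of undirected graphs and the use of harmonic sums for insertion-only sequences appear in [13, 26]. Theorem 4 adapts these ideas to signatures. The proof of Theorem 6 follows the pattern of [2], and that of Theorem 7 uses the blocking method of [22].

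## 8. CONCLUSIONS

Under OVH, a truly subquadratic-time index can remove the linear cost of top-k and thresholding SimRank queries precisely down to tolerance $\Theta(1/\log n)$. The same limit holds under updates, except in fully dynamic directed graphs, where the linear cost remains at constant tolerance.

These results are asymptotic. The constants in our exponents are large, and we make no claim of practical speed. The optimal query exponent at $\varepsilon=a/\ln n$, as a function of $a$, remains open.

## 10. APPENDIX

We use Hoeffding's inequality and two Chernoff bounds. A binomial variable with mean $\nu$ is at most $\nu/2$ with probability at most $e^{-\nu/8}$. For $t\ge6\nu$, it is at least $t$ with probability at most $2^{-t}$.

### 10.1 Proofs for Sections 3 and 4

**PROOF OF LEMMA 1.** Since $u\ne v$, the term $\ell=0$ of (3) vanishes. The terms with $\ell>L$ sum to at most $1/(\kappa K)$. Hence $K^2\langle\pi_v,\pi'_u\rangle\in[Ms(u,v)-K,\ Ms(u,v)]$. Moreover,

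$$K^2\langle\pi_v,\pi'_u\rangle-\langle x_v,y_u\rangle=\langle K\pi_v-x_v,\,K\pi'_u\rangle+\langle x_v,\,K\pi'_u-y_u\rangle.$$

Each term on the right pairs a vector with entries in $[0,2]$ with a nonnegative vector of sum at most $K$. So the right side lies in $[0,4K]$. □

**PROOF OF LEMMA 2.** By induction, every published vector has sum at most $1$, and therefore at most $L/\zeta=\mathrm{poly}(K)$ nonzero entries. Publishing level by level establishes (4) in the stated time.

Averaging does not increase the $\ell_\infty$ error, so (4) gives $\|\tilde p_v^\ell-p_v^\ell\|_\infty\le2\ell\zeta\le1/(4K)$. Substituting $\tilde p$ for $p$ yields a sparse estimate of $\pi_v$ with error at most $1/(4K)$.

For a query, estimate $d(w)$ within $1/(4K)$ for each node $w$ in the support of the estimate of $\pi_u$. This takes $O(K^2\log n)$ pairs of walks per node, and gives $\pi'_u$ within $1/(2K)$ w.h.p.

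Finally, if $f\ge0$, $\|f\|_1\le1$ and $\|\hat f-f\|_\infty\le1/(2K)$, then $\max\{0,\lfloor K\hat f-\frac12\rfloor\}$ lies between $Kf-2$ and $Kf$. It is therefore a signature of $f$. □

**PROOF OF LEMMA 3.** Note that $(1+\frac1{A+1})^K\le e^{K/(A+1)}\le e^{2W}$. A $K$-vector has at most $K/(A+1)$ heavy coordinates, so $\alpha(x)\ge e^{-3W}$. Also,

$$\sum_{i\le h}\binom Ki\le(A+1)^h\Big(1+\frac1{A+1}\Big)^K\le e^{4W}.$$

This bounds the number of sets $S$ in Algorithm 1 and the number of supports in Algorithm 2. A support of size $i$ carries $\binom Ki$ different $K$-vectors, so there are at most $e^{8W}$ choices of $z$. Testing all $J$ separators for each choice gives the time bound.

*Uniqueness of $z$.* Suppose that a node stored with $x$ lies in a listed bucket $(F,z,\alpha)$, and let $S=\mathrm{supp}(z)$. Then $z=x|_S$, and Line 1 of Algorithm 2 gives $S\subseteq S(x,y)$. Suppose that $i\in S(x,y)\setminus S$. Then $i$ lies in the supports of both remainders $x'$ and $y'$. If $i$ is heavy in $x'$, acceptance requires both $i\in F_1$ and $i\notin F_1$. If it is heavy in $y'$, the same contradiction arises for $F_2$. Hence $S=S(x,y)$, which determines $x'$, $y'$ and $\alpha=\alpha(x')$.

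*Number of buckets.* For these remainders, $\mathrm{heavy}(x')$ is disjoint from $\mathrm{supp}(y')$, and $\mathrm{heavy}(y')$ is disjoint from $\mathrm{supp}(x')$. The two acceptance events depend on disjoint sets of random choices, so they are independent.

In expectation, at least $8Be^{3W}$ separators accept $y'$. Since $\lceil B/\alpha\rceil\le2Be^{3W}$, enough of them exist except with probability $e^{-B}$. Condition on which separators accept $y'$. Among the first $\lceil B/\alpha\rceil$ of them, the number accepting $x'$ is binomial with mean in $[B,2B]$. It is zero with probability at most $e^{-B}$, and exceeds $12B$ with probability at most $2^{-12B}$.

There are at most $(nL+1)^{2K}$ pairs of $K$-vectors. By the union bound, the total failure probability is at most $3n^{-C_0}$. □

**PROOF OF LEMMA 4.** Store the separators and random orderings explicitly, and keep the nonempty buckets and groups in search trees. The tables take at most $nP$ time to generate, and each node enters at most $e^{4W}J(R+1)$ lists, where $R=0$ if $A=0$. This gives the construction and replacement bounds.

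The gap assumption gives $M(\tau-\sigma)\ge10K$, so $t_1-t_2\ge K$. Whenever Line 7 is reached, $K\le\lambda^*\le AK$. Hence $A\ge1$ and $\varphi(\lambda^*)\ge1/(2A)$, so the $R$ hash functions suffice.

*Correctness.* By Lemma 1, every reported node has $s(u,v)>\sigma$. Now let $s(u,v)\ge\tau$, so that $\langle x_v,y\rangle\ge t_1$. By Lemma 3, $v$ lies in a listed bucket. If that bucket is not scanned in full, then (5) gives $\lambda^*\le\lambda(x_v,y)\le AK$, and Line 7 is reached. Each hash function finds $v$ with probability at least $\varphi(\lambda^*)^r$. Thus $v$ is missed with probability at most $e^{-B}$, and we take a union bound over $v$.

*Running time.* Listing the buckets and looking up the groups takes $P$ time. Each node is scanned at most $12B(R+1)$ times, which accounts for $u$ and the $j$ reported nodes.

Every other scanned node has $\langle x_v,y\rangle\le t_2$. This forces $\sigma\ge0$. Such a node can be scanned only in Line 8, which forces $A\ge1$. With $\lambda=\lambda(x_v,y)$, we have

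$$\frac{\varphi(\lambda)}{\varphi(\lambda^*)}\le\frac{\lambda}{\lambda^*}\le\frac{t_2-\langle z,y\rangle}{t_1-\langle z,y\rangle}\le\min\Big\{\frac{t_2}{t_1},\ 1-\frac{K}{AK}\Big\}\le\rho,$$

where the last step uses $t_1\ge M\tau/2$. The node is thus scanned at most $2B\rho^r$ times in expectation in each of at most $12B$ buckets. Summing over the nodes gives the last term. □

**PROOF OF THEOREM 1.** Let $\varepsilon$ denote the gap, which is $a/\ln n$ in (b) and $\tau-\sigma$ in (c). Set $K=\lceil10/(\kappa\varepsilon)\rceil$. For (a), take $A=r=0$. Then $W=K\ln2$, and Lemmas 2 and 4 give the claim.

For (b) and (c), take

$$A=\Big\lceil\Big(\frac{28K}{\gamma\ln n}\Big)^2\Big\rceil,\qquad r=\Big\lfloor\frac{\gamma\ln n}{4\ln(2A+1)}\Big\rfloor.$$

Since $\ln(A+2)\le\sqrt{A+1}$, we get $e^{14W}\le n^{\gamma/2}$. Also $(2A+1)^r\le n^{\gamma/4}$. The quantities $K$, $A$ and $Q$ are $n^{o(1)}$, so $P\le n^{3\gamma/4+o(1)}$. For large $n$ we have $r\ge\gamma\ln n/(8\ln(2A+1))$, and hence

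$$\rho^r\le n^{-\frac\gamma8\cdot\frac{\ln(1/\rho)}{\ln(2A+1)}}.$$

It remains to bound $\ln(1/\rho)/\ln(2A+1)$ below by a positive constant. In (b), $A$ is bounded and $\ln(1/\rho)\ge1/A$, whatever the thresholds.

In (c), condition (2) gives $K/\ln n=O((2\tau/\sigma)^b)$. So $\ln(2A+1)\le C\ln(2\tau/\sigma)$ for a constant $C=C(b,\gamma,c)$. If $\tau/\sigma<8$, then $A$ is bounded and we argue as in (b). Otherwise,

$$\ln(1/\rho)\ge\ln\frac{\tau}{2\sigma}\ge\frac12\ln\frac{2\tau}{\sigma},$$

and the ratio is at least $1/(2C)$. □

**PROOF OF THEOREM 2.** The run with $i=0$ would report every node, so the procedure stops at some $i^*$. Let $\sigma^*=(i^*-1)\varepsilon/2$. The $k$ reported nodes have similarity above $\sigma^*$. The preceding run reported fewer than $k$ nodes, so $s_k<(i^*+1)\varepsilon/2$. This inequality is trivial if there was no preceding run. Thus

$$s_k-\varepsilon<\sigma^*<s_k,$$

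and the answer is valid. There are $O(1/\varepsilon)$ runs with at most $k$ reports each. In case (b), this factor is absorbed by starting from a smaller $\gamma$ and decreasing $\delta$.

For tolerance $\varepsilon_{min}$, run $(\sigma^*,\sigma^*-\varepsilon)$-prefiltering. Its output contains the best $k$ nodes and is contained in $C$. Then apply successive elimination [9]. In rounds $\beta=1/2,1/4,\dots$, estimate each undecided node within $\beta$, using $\tilde O(\beta^{-2})$ pairs of walks. With $k'$ places left:

- accept a node whose estimate exceeds the $(k'+1)$-th largest estimate by more than $2\beta$;
- reject a node whose estimate is below the $k'$-th largest estimate by more than $2\beta$.

Stop if $k'=0$, or accept all undecided nodes if exactly $k'$ remain.

W.h.p. all estimates, and hence all their order statistics, are within $\beta$ of the truth. Every decision is then correct. Among undecided nodes, the $k'$-th largest true value is therefore at least $s_k$, and the next is at most $s_{k+1}$. So $v$ is decided once $4\beta<\Delta_v$.

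When $2\beta\le\varepsilon_{min}$, fill the remaining places with the largest estimates. These nodes have similarity at least $s_k-2\beta$. Summing the geometric costs over the nodes gives $\tilde O(H(C))$. □

**PROOF OF THEOREM 3.** The output of $(\tau,\tau-\varepsilon)$-prefiltering is a valid answer for tolerance $\varepsilon$, and it is contained in $C$. For tolerance $\varepsilon_{min}$, sample its nodes in the same rounds as above. Decide a node when its estimate is more than $\beta$ from $\tau$, which happens once $2\beta<\Delta_v$. When $\beta<\varepsilon_{min}$, decide the remaining nodes by comparing their estimates with $\tau$. The sampling cost is $\tilde O(H(C))$. □

### 10.2 Proof for Section 5

**PROOF OF THEOREM 4.** *The invariant.* We show that $\psi_v^\ell$ bounds the $\ell_\infty$ change of $\bar p_v^\ell$ since its last publication. Adding or removing an in-neighbor changes an average of vectors with entries in $[0,1]$ by at most $1/D$, as charged in Line 4. A publication with counter value $\psi\ge\zeta$ changes $\tilde p_v^\ell$ by at most $\psi+\zeta/L\le(1+1/L)\psi$, which justifies Line 9. After an update, all counters are below $\zeta$, so (4) holds.

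*Cost of a publication.* For each $(v,\ell)$, keep the entries of $\sum_{w\in I(v)}\tilde p_w^{\ell-1}$ in two search trees, ordered by coordinate and by value. Queue a node whenever its counter reaches $\zeta$. A publication extracts at most $L/\zeta$ entries. It costs $\tilde O(\mathrm{poly}(K))$ for $v$ and for each out-neighbor, plus one signature replacement. Lines 1–4 cost $\tilde O(\mathrm{poly}(K))$.

*(a)* Consider $t$ updates and the potentials $\Phi_\ell=\sum_v\deg(v)\psi_v^\ell$, which start at zero. At each endpoint of an updated edge, the change of degree adds at most $\zeta\le1$ to $\Phi_\ell$, and Line 4 adds at most $1$. A publication with counter value $\psi$ removes $\deg(v)\psi$ from $\Phi_\ell$. Because the graph is undirected, it adds

$$\sum_{w\text{ adjacent to }v}\deg(w)\cdot\frac{(1+1/L)\psi}{\deg(w)}=(1+1/L)\deg(v)\psi$$

to $\Phi_{\ell+1}$. Let $\Gamma_\ell$ be the total amount removed by publications at level $\ell$, with $\Gamma_0=0$. Then $\Gamma_\ell\le4t+(1+1/L)\Gamma_{\ell-1}$, so $\Gamma_\ell\le4eLt$.

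Each publication removes at least $\zeta\deg(v)$. Hence the degrees of the publishing nodes sum to $O(tL^2/\zeta)$ over all publications. A node of degree zero publishes only as an endpoint of the current update, which adds at most $2Lt$ publications. The amortized update time is therefore $\tilde O(\mathrm{poly}(K)P)$, which gives both bounds.

*(b)* List the nodes that are ever in-neighbors of $v$ as $w_1,w_2,\dots$. Put those present throughout first, followed by the rest in order of insertion or in reverse order of deletion. Whenever $w_i$ is present, $|I(v)|\ge i$.

Let $\Psi_\ell$ be the largest total increase of any counter at level $\ell$, with $\Psi_0=0$. For one counter, Line 4 contributes at most $\sum_{i\le n}1/i$, and Line 9 contributes at most $\sum_{i\le n}2\Psi_{\ell-1}/i$. Hence

$$\Psi_\ell\le(1+\ln n)(1+2\Psi_{\ell-1}),\qquad\text{so}\qquad\Psi_\ell\le(3+3\ln n)^\ell.$$

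Each node thus publishes at most $L(3+3\ln n)^L/\zeta=(\log n)^{O(\log K)}$ times. Summing the publication costs over all nodes proves the claim. □

### 10.3 Proofs for Section 6

**PROOF OF LEMMA 5.** We use [19, Theorem 3.1]. For vectors of dimension $D$ held by Alice and Bob, and any $t\in[2,D]$, it gives the following polynomial-time protocol. Merlin sends Alice $O(D\log t/t)$ bits. Alice and Bob then toss shared coins, Bob sends Alice $O(t\log t)$ bits, and Alice accepts or rejects. For orthogonal vectors, some message of Merlin makes her always accept. Otherwise, she accepts each message with probability at most $1/2$.

Choose a constant $t$ for which Merlin has at most $N^\mu$ messages. Repeat the steps after his message $\lceil\log_2 6g\rceil$ times. The false acceptance probability drops to $1/(6g)$, and Bob has $g^{O(1)}$ possible combined messages.

Draw $T=\lceil4g\log_2N\rceil$ independent coin sequences. The universe consists of the pairs $(i,\text{message of Bob})$ with $i\in[T]$. For each vector of Bob, let $X$ contain the $T$ pairs that he would send. For each vector of Alice and each message of Merlin, let $Y$ contain the pairs that she would accept.

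An orthogonal pair gives some $X\subseteq Y$. If there is none, each $|X\cap Y|$ is binomial with mean at most $T/(6g)$, and exceeds $T/g$ with probability at most $2^{-T/g}\le N^{-4}$. There are at most $N^3$ pairs. □

**PROOF OF THEOREM 5.** Take $C$ from OVH for the saving $\delta/3$, and put

$$\mu=\delta/8,\qquad n=\lceil N^{1+2\mu}\rceil,\qquad\varepsilon=\tau-\sigma,\qquad g=8\tau/\sigma>8.$$

Apply Lemma 5. The failure of (2) says that $\varepsilon\ln n<(4/g)^b\le g^{-b/3}$. In particular, $g$, $Z$ and $1/\sigma$ are $n^{o(1)}$. It also gives $\varepsilon Z\le g^{C_1-b/3}$. Choose $b$, depending only on $C_1$ and $c$, so that $\varepsilon Z\le c^2(1-c)/(100g)$.

Both constructions below use an integer $D\ge c/(12\varepsilon)$. Since $\varepsilon/g\le\sigma/8$, it follows that

$$Z\le D/4,\qquad Z/D^2\le(1-c)\sigma/4. \tag{7}$$

Each construction has a *hub* for every element of $[Z]$, a data node $v_X$ for every $X\in\mathcal X$, and a query node $u_Y$ for every $Y\in\mathcal Y$. We establish three properties:

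- (i) if $X\subseteq Y$, then $s(u_Y,v_X)\ge\tau$;
- (ii) if $|X\cap Y|\le T/g$, then $s(u_Y,v_X)\le\sigma$;
- (iii) $s(u_Y,w)\le\sigma$ for every $w\ne u_Y$ that is not a data node.

*Directed graphs.* Let $D=\lfloor c/(6\varepsilon)\rfloor$ and $\eta=c/(3TD)$, so that $2\varepsilon\le\eta T\le4\varepsilon$. The desired offset is $f=\sigma/\eta-T/g$. It is nonnegative because $\eta T/g\le\sigma/2$. Set

$$E_1=\lfloor f/(cT)\rfloor,\qquad E_2=\lfloor f-cTE_1\rfloor.$$

Then $cTE_1+E_2\in(f-1,f]$ and $E_2\le T\le Z$. Also $E_1\le3\sigma D/c^2\le D/6$.

Add a root $o$ and $T$ *extra hubs*. A *relay* is a node whose only in-neighbor is $o$. The root and all hubs have no in-neighbors.

- The node $v_X$ has $3T$ in-neighbors: the hubs in $X$, all extra hubs, and $T$ private relays.
- The node $u_Y$ has $D$ in-neighbors: the hubs in $Y$, the first $E_2$ extra hubs, $E_1$ private relays, and enough private nodes without in-neighbors. This is possible by (7).

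Two distinct relays have similarity $c$. Every other pair of distinct nodes among these in-neighbors has similarity $0$. By (1),

$$s(u_Y,v_X)=\eta\,(|X\cap Y|+E_2+cTE_1).$$

If $|X\cap Y|\le T/g$, this is at most $\eta(T/g+f)=\sigma$. If $X\subseteq Y$, it is at least

$$\sigma+\eta(T-T/g-1)\ge\sigma+\eta T/2\ge\tau.$$

For two distinct query nodes, (7) and $\sigma\le c^2/18$ give

$$s(u_Y,u_{Y'})=\frac{c\,(|Y\cap Y'|+E_2+cE_1^2)}{D^2}\le\frac{2Z}{D^2}+\frac{9\sigma^2}{c^2}\le\sigma.$$

Each remaining node has no in-neighbor or only $o$, and so has similarity $0$ to $u_Y$.

*Undirected graphs, for $\tau\ge2\sigma$.* Let $D=\lfloor c/\tau\rfloor$. Then $\tau\le c/D\le2\tau$ and $D\ge c/(4\varepsilon)$. Join $v_X$ to the hubs in $X$. Join $u_Y$ to the hubs in $Y$ and to $D-|Y|$ private leaves.

Let $\Lambda=\lceil8/((1-c)^2\sigma)\rceil$. Attach $\Lambda(|\mathcal X|+|\mathcal Y|)$ private *pads* to each hub, and join every pad to the same $\Lambda$ *dummy* nodes. The graph is bipartite, with hubs, dummies and leaves on one side.

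Call hubs, pads and dummies *inner*. An inner node has degree at least $\Lambda$, and at most a $1/\Lambda$ fraction of its neighbors are not inner. Let $\xi$ be the maximum of $s(w,w')$ over inner $w$ and $w'\ne w$. Independent random neighbors of $w$ and $w'$ coincide with probability at most $1/\Lambda$, and the first is not inner with probability at most $1/\Lambda$. Thus (1) gives $\xi\le c(2/\Lambda+\xi)$, so $\xi\le(1-c)\sigma/4$.

All neighbors of $v_X$ are inner, so

$$0\le s(u_Y,v_X)-\frac{c|X\cap Y|}{TD}\le\xi.$$

This gives (i). It gives (ii) because $2\tau/g+\xi\le\sigma$.

Leaves of distinct query nodes $u_Y$ and $u_{Y'}$ have similarity $c\,s(u_Y,u_{Y'})$. Therefore

$$s(u_Y,u_{Y'})\le Z/D^2+\xi+c\,s(u_Y,u_{Y'}),$$

and (7) gives $s(u_Y,u_{Y'})\le\sigma/2$. Inner nodes have similarity at most $\xi$ to $u_Y$. Leaves lie on the opposite side from $u_Y$ and have similarity $0$ to it. This proves (iii).

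*The reduction.* Both graphs have $N^{1+\mu+o(1)}\le n$ nodes and edges. Add isolated nodes to reach exactly $n$ nodes, build the index, and query every $u_Y$. By (i)–(iii), the answers decide the OV instance with bounded error. The total time is $\tilde O(n^{2-\delta})\le\tilde O(N^{2-\delta/2})$, which contradicts OVH. □

**PROOF OF COROLLARY 1.** Take $b$ from Theorem 5 and any $a<4^{-b}/2$. For $\varepsilon=a/\ln n$, the pair $(\tau,\sigma)=(4\varepsilon,2\varepsilon)$ violates (2).

A thresholding query at $3\varepsilon$ with tolerance $\varepsilon$ distinguishes $s_1\ge\tau$ from $s_1\le\sigma$. If the queries together overrun a large constant multiple of the budget for empty answers, the reduction stops and reports an orthogonal pair.

If some $X\subseteq Y$, a top-1 query at $u_Y$ returns a node of similarity at least $3\varepsilon>\sigma$. By (ii) and (iii), it is a node $v_{X'}$ with $|X'\cap Y|>T/g$. We check this condition directly, and it never holds in the negative case of Lemma 5.

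For the last claim, observe that $2^{o(1/\varepsilon)}=n^{o(1)}$ at $\varepsilon=a/\ln n$. □

**PROOF OF THEOREM 6.** For an arbitrary $C$, apply Lemma 5 with $g=\max\{2,c^2/\sigma\}$ and $\mu=\delta/(4C_2)$. Then $Z=O(\log N)$. Split $\mathcal X$ into groups of at most $n_0=\lceil N^{1/(2C_2)}\rceil$ sets.

For each group, create the $Z$ hubs and a node $v_X$ with $I(v_X)=X$ for each set in the group. Add nodes $u,u',o$ with $I(u)=\{u'\}$, $I(u')=\{o\}$ and $I(o)=\emptyset$.

For each $Y\in\mathcal Y$, use at most $Z$ updates so that the hubs in $Y$ have the single in-neighbor $o$ and the other hubs have none. By (1),

$$s(u,v_X)=c^2\,|X\cap Y|/T,$$

and all other nodes have similarity $0$ to $u$. One query at $u$ thus distinguishes the two cases of Lemma 5 for this group and this $Y$. For a top-1 query with tolerance $\varepsilon<c^2$, choose $\sigma<c^2-\varepsilon$ and evaluate the displayed formula at the returned node.

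Taking the majority over $O(\log N)$ independent copies makes all decisions correct w.h.p. The total time is

$$\tilde O\Big(\frac N{n_0}\big(n_0^{C_2}+N^{1+\mu}n_0^{1-\delta}\big)\Big)=\tilde O\big(N^{3/2}+N^{2-\delta/(4C_2)}\big).$$

The saving does not depend on $C$, which contradicts OVH. □

**PROOF OF THEOREM 7.** We use the following result of Chen and Williams [7]. If OVH is false, there is a $\beta\in(0,1)$ such that, for every constant $C$, the maximum inner product between two lists of $N$ vectors in $\{0,1\}^{C\log N}$ can be computed in $O(N^{2-\beta})$ time.

*Best matches for all queries.* Suppose we have $n_1\le n$ data vectors and $n_2\le n$ query vectors, all Boolean and of dimension $O(\log n)$. Cut both lists into blocks of size $\lceil\sqrt n\rceil$, padding with zero vectors. There are $O(n_1+n_2)$ pairs of blocks.

For each positive integer $t$, from the dimension downward, process every pair of blocks. While the pair contains an inner product of at least $t$, locate one by halving, record it, and replace its query vector by zero. Queries left at the end can take any data vector. This finds a best match for every query using $\tilde O(n_1+n_2)$ calls, hence in $\tilde O((n_1+n_2)n^{1-\beta/2})$ time.

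*Reduction from SimRank.* Set $K=\lceil10\ln n/(\kappa a)\rceil$. Choose a constant $A\ge1$ such that $e^{14W}Q\le n^{\beta/4}$ for large $n$. Compute all signatures, insert every $x_v$ by Algorithm 1, and run Algorithm 2 on every $y_u$. Each bucket defines a subproblem, whose data are its nodes and whose queries are the nodes that list it. The sizes of these subproblems sum to $O(n^{1+\beta/4})$.

By (5) and Lemma 3, it suffices to maximize $\lambda(x_v,y_u)$ to within $K$, for every query of every subproblem. Map each min-hash value to a random bit. The bits of a data vector and a query then agree with probability $(1+\varphi(\lambda))/2$. The slope of $\varphi$ is at least $1/(2AK)$. Hence the number of agreements among $O(A^2\log n)$ independent bits determines every $\lambda$ within $K/2$ w.h.p. This number is a Boolean inner product in twice the dimension, so the procedure above applies.

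To exclude $v=u$, repeat the procedure for each bit position of the node identifiers, matching only nodes that differ in that bit.

For each $u$, keep the match with the largest $\langle x_v,y_u\rangle$. This value is within $K$ of the maximum, so Lemma 1 gives $s(u,v)\ge s_1-6K/M\ge s_1-a/\ln n$. The total time is $\tilde O(m+n^{2-\beta/4})$, and $\beta$ does not depend on $a$. □
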